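# THE CRITICAL STABILITY EXPONENT IN ADAPTIVE CONTROL OF MARKOV CHAINS WITH TIME-AVERAGED COST

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study countable controlled Markov chains whose log-transition probabilities are uniformly Lipschitz in an unknown parameter from a compact subset of $\mathbb R^m$. Suppose only that the true system has a stationary strategy with return-time tails of order $\exp(-cs^\kappa)$, $0<\kappa\le1$, the prefactor being at most exponential in the distance of the initial state. For linear parametrizations, this guarantees a stabilizing adaptive control if and only if $\kappa+\kappa^m>1$. In that range, for costs of polynomial growth, a cost-biased Bayes scheme almost surely does as well as every such strategy. When $\kappa+\kappa^m=1$, there is a family in which every model has such a strategy, yet every adaptive control escapes with positive probability for almost every parameter. For nonlinear parametrizations, even smooth ones with $m=1$, the condition becomes $\kappa=1$. The positive result for linear parameters is extended to nondegenerate diffusions with bounded coefficients and cost.

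2020 *Mathematics Subject Classification*: 93E35, 93E20, 60J10, 62F15.

*Key words and phrases*: adaptive stabilization, cost-biased Bayes estimate, return time, critical exponent, time-averaged cost.

**I. Introduction.** A self-tuning controller estimates an unknown parameter along the trajectory and acts as though the estimate were exact. Mandl [15] proved its almost sure optimality for the time-averaged cost under an identifiability condition. Kumar and Becker [11] removed that condition by biasing the estimate towards models of low optimal cost. Borkar [4], [5] extended their method to countable chains and diffusions. Borkar and Mundra [6] gave the Bayesian version from which we start.

On an infinite state space these results need a further hypothesis. In [6], one Lyapunov function must serve for every model under the optimal control of every other model. This is required even for near-monotone costs, where the problem with a known parameter needs nothing of the kind. Thus a wrong estimate may be expensive, but it is not allowed to destabilize the system.

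Later work has similar safeguards. Gopalan and Mannor [7] assume recurrence under the control of every candidate model. Adler and Subramanian [2] assume geometric ergodicity uniformly over all pairs of models. Liu, Xie and Modiano [13] are given a stabilizing control, and Shah, Xie and Xu [17] are given a simulator.

We ask how stable the true system must be *under its own control* for adaptation to be possible with no safeguard. Stability is measured by the exponent $\kappa$ in a return-time bound of order $\exp(-cs^\kappa)$; see (2.1). Let $\kappa_m\in(0,1)$ be the root of
$$\kappa_m+\kappa_m^m=1 .$$
Thus $\kappa_1=1/2$, $\kappa_2=(\sqrt5-1)/2$, and $\kappa_m\uparrow1$. Under the regularity assumption A1 below, the answer is as follows.

- With $m$ linear parameters and $\kappa>\kappa_m$, a modification of the scheme of [6] is recurrent. Its average cost is a.s. no greater than that of any stationary strategy satisfying (2.1) for the true system.
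- With $\kappa\le\kappa_m$, there are linear families in which every model satisfies (2.1) under its own control, but no adaptive control is recurrent for all models.
- Without linearity, $\kappa=1$ suffices and no smaller exponent does.

In particular, the Lyapunov hypothesis cannot simply be deleted from the near-monotone case of [6].

Here is a heuristic reason for the equation. After $s$ steps under a wrong control, a new control needs about $s^{1/\kappa}$ steps to bring the system back. A control that is to be relied on for $L$ steps may need the parameter to accuracy $L^{(\kappa-1)/2}$, which takes $L^{1-\kappa}$ observations. If the $m$ coordinates matter in turn, the latest data on the relevant one date from $m$ attempts earlier, and there are about $L^{\kappa^m}$ of them. So the controller catches up when $\kappa^m>1-\kappa$.

Two lines of work are close in spirit. Karafyllis and Krstic [10] regulate deterministic, linearly parametrized systems by re-estimating whenever the current model's promise of stability is broken. Our time-outs use the same idea. In their noise-free setting, under an observability condition, no rate of stability is needed.

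Critical exponents for adaptive stabilization go back to Guo [8], with polynomial criteria for several parameters in [19], [12], [14]. There the obstruction is superlinear growth of the dynamics, whereas here it arises with bounded steps and bounded likelihood ratios. We borrow from that work the use of a prior to defeat all controllers at once. The counting arguments of Lemma 4.3 are familiar from [1] and [16].

Section II sets out the model and the scheme. Section III treats the Bayes estimates and proves the matrix inequality that produces $\kappa_m$. Section IV contains the positive result, Section V its converse, and Section VI the extension to diffusions.

Three limitations should be noted. Like that of [6], the scheme presupposes that control problems with a known parameter can be solved, and we make no claim of computational efficiency. The chains of Section V are built for the purpose, so $\kappa_m$ is a threshold for the class of families and not for each family. For diffusions we prove sufficiency only.

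**II. The model and the control scheme.** Let $S$ be a countable set with a distinguished state $o$, let $D$ be a set of actions, and let $A\subset\mathbb R^m$ be compact. The chain starts at $X_0=o$. Under action $u$ it moves from $i$ to $j$ with probability $p(i,j,u,\theta)$, at cost $k(i,u)$. The true parameter is $\theta_0\in A$. We use the following terminology.

(1) *Strategies.* A strategy chooses $u_t$, possibly at random, from the observed states and earlier actions. A stationary strategy is a map $\xi:S\to D$. We write $P_\theta$ for the law under parameter $\theta$, and $P=P_{\theta_0}$. A superscript $\xi$ indicates a stationary strategy. Put $X^t=(X_0,\dots,X_t)$.

(2) *Cycles.* A *visit* is a time at which $X_t=o$, and a *cycle* runs from one visit to the next. The *age* is the time since the latest visit. Let $\tau=\min\{t\ge1:X_t=o\}$. Every state $i$ is assumed reachable from $o$ under some actions, and $|i|$ is the least number of steps needed. Thus $|X_t|$ never exceeds the age.

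(3) *Stability.* Let $0<\kappa\le1$ and $\lambda\ge1$. A pair $(\theta,\xi)$ is *$(\kappa,\lambda)$-stable* if
$$P_\theta^\xi(\tau>s\mid X_0=i)\le\exp\big(\lambda(1+|i|)-s^\kappa/\lambda\big),\qquad i\in S,\ s\ge0. \tag{2.1}$$
It is *$\kappa$-stable* if this holds for some $\lambda$. It is then stable for every smaller exponent as well.

(4) *Cost.* The time-averaged cost of a $\kappa$-stable pair is
$$\beta(\theta,\xi)=E_\theta^\xi\Big[\sum_{t<\tau}k(X_t,u_t)\Big]\Big/E_\theta^\xi[\tau].$$

(5) *Posterior.* For a prior $\mu_0$ on $A$, the posterior at time $t$ has density $\alpha_t=\Lambda_t/\Gamma_t$ with respect to $\mu_0$, where
$$\Lambda_t(\theta)=\prod_{s<t}\frac{p(X_s,X_{s+1},u_s,\theta)}{p(X_s,X_{s+1},u_s,\theta_0)},\qquad \Gamma_t=\int\Lambda_t\,d\mu_0 .$$
The ratio $\alpha_t$ does not involve $\theta_0$.

(6) *Discrepancy.* Put
$$H(i,u,\theta,\theta')=\sum_j\big(\sqrt{p(i,j,u,\theta)}-\sqrt{p(i,j,u,\theta')}\big)^2 .$$

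Assumption A1. There are constants $K\ge1$ and $q\ge0$ such that:

(i) each $p(i,j,u,\cdot)$ either vanishes identically or has a $K$-Lipschitz logarithm;

(ii) $0\le k(i,u)\le K(1+|i|)^q$;

(iii) every ball of radius $r\le1$ centred in $A$ has prior mass at least $r^m/K$.

Every compact $A$ carries a prior as in (iii). One may take the image, under a nearest-point map, of the uniform law on the unit neighbourhood of $A$.

Assumption A2 (*linear parametrization*). There are symmetric $m\times m$ matrices $0\le G(i,u)\le I$ such that, with $z=\theta-\theta'$,
$$K^{-1}z^TG(i,u)z\le H(i,u,\theta,\theta')\le Kz^TG(i,u)z .$$

Both A1(i) and A2 hold if $A$ has an interior point, $p$ is affine in $\theta$, and each $p(i,j,u,\cdot)$ is either identically zero or at least a fixed $\Delta>0$. In that case take $G$ proportional to $\sum_j\nabla_\theta p\,\nabla_\theta p^T$.

The dependence on $i$ in (2.1) is often automatic.

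LEMMA 2.1. *Suppose each $p(i,j,\cdot,\cdot)$ is identically zero or at least $\Delta>0$. If $P_\theta^\xi(\tau>s\mid X_0=o)\le C\exp(-cs^\kappa)$ for all $s$, then $(\theta,\xi)$ is $(\kappa,\lambda)$-stable, with $\lambda$ depending only on $c,C,\Delta$.*

Proof. A shortest path from $o$ to $i$ does not return to $o$, and it has probability at least $\Delta^{|i|}$ under $\xi$. Hence
$$P_\theta^\xi(\tau>s\mid X_0=o)\ge\Delta^{|i|}P_\theta^\xi(\tau>s\mid X_0=i).\qquad ∎$$

The usual Lyapunov functions of queueing theory give $\kappa=1$, by the bounds of [9]. It suffices that the chain under $(\theta,\xi)$ be irreducible and have a nonnegative function with drift at most $-\varepsilon$ off a finite set, whose increments are bounded along all possible transitions.

We treat two cases:

- **Case L:** A1 and A2 hold, and $\kappa_m<\kappa\le1$.
- **Case N:** A1 holds, and $\kappa=1$.

In both, set
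$$b=1/\kappa_m,\qquad \eta=(\kappa-\kappa_m)/3,\qquad \ell(t)=\ln(t+16),\qquad \lambda(t)=\lceil\ln\ln\ell(t)\rceil .$$
Note that $\eta\le\kappa/6$. The scheme has three rules.

*Updates.* At an update at time $t$, consider the $(\kappa,\lambda(t))$-stable pairs with $\alpha_t(\theta)>1/t$. By a fixed rule, select such a pair $(\hat\theta,\hat\xi)$ whose cost $\beta$ is within $1/t$ of the infimum. If there is none, or if $t=0$, select a fixed arbitrary pair. Use $\hat\xi$ until the next update.

*Time-outs.* Time is divided into epochs, the first starting at $0$. An epoch starts with an update at a visit $\sigma$ and has *deadlines*
$$L_0=\lceil\ell(\sigma)^{1/\eta}\rceil,\qquad L_{j+1}=\lceil L_j^{\,b}\rceil .$$
Whenever the age equals a deadline, a *time-out* occurs and an update is made.

*End of an epoch.* The epoch ends at the first visit $t>\sigma$ at which $t\ge2\sigma$, or a time-out has occurred since $\sigma$, or $\alpha_t(\hat\theta)<\exp(-\ell(t)^2)$.

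The scheme is deterministic and there are countably many finite histories, so no question of measurability arises. Below, $c$ and $C$ denote positive deterministic constants that may change from line to line.

**III. Behaviour of the Bayes estimates.** Put
$$Q_{s,t}(\theta)=\sum_{r=s}^{t-1}H(X_r,u_r,\theta,\theta_0),\qquad Q_t=Q_{0,t}.$$
By A1, $H(i,u,\theta,\theta')\le C|\theta-\theta'|^2$. The triangle inequality then gives
$$\big|Q_{s,t}(\theta)^{1/2}-Q_{s,t}(\theta')^{1/2}\big|\le C(t-s)^{1/2}|\theta-\theta'|. \tag{3.1}$$
Let $p,p'$ be the transition laws from the same state and action under $\theta_0$ and $\theta$. Their ratio is bounded, so
$$\sum_j\sqrt{p_jp_j'}=1-H/2,\qquad \sum_j\frac{p_j^2}{p_j'}=1+\sum_j\frac{(p_j-p_j')^2}{p_j'}\le1+CH. \tag{3.2}$$

LEMMA 3.1. *Almost surely, for all large $t$, we have $\alpha_t(\theta_0)>1/t$ and*
$$-C\big(Q_t(\theta)+\ell(t)\big)\le\ln\alpha_t(\theta)\le-cQ_t(\theta)+C\ell(t),\qquad\theta\in A .$$

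Proof. As observed in [6], $\Gamma_t$ is a nonnegative martingale and $\alpha_t(\theta_0)=1/\Gamma_t$. Since $\Gamma_t$ is a.s. bounded, the first claim follows.

The function $\ln\Lambda_t$ is $Kt$-Lipschitz and vanishes at $\theta_0$. Integrating over the ball of radius $1/t$ about $\theta_0$ gives $\Gamma_t\ge ct^{-m}$. Hence $|\ln\Gamma_t|\le C\ell(t)$ eventually.

By (3.2), for fixed $\theta$ both $\Lambda_t^{1/2}e^{Q_t/2}$ and $\Lambda_t^{-1}e^{-CQ_t}$ are supermartingales starting at $1$. Take a $1/t$-net of $A$ with $O(t^m)$ points. By Markov's inequality and the Borel–Cantelli lemma, both expressions are eventually at most $t^{m+2}$ throughout the net. Moving $\theta$ by $1/t$ changes $\ln\Lambda_t$ and $Q_t$ by a bounded amount, which completes the proof. ∎

LEMMA 3.2. *Fix a history $X^t$ and $\theta\in A$. Let $T\ge t$ be a bounded stopping time. Let $F$ be an event determined by time $T$ on which $Q_{t,T}(\theta)\le R$. Then*
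$$P(F\mid X^t)^2\le e^{CR}P_\theta(F\mid X^t).$$

Proof. Let $Z_s=\Lambda_t(\theta)/\Lambda_s(\theta)$ for $s\ge t$. By (3.2), $Z_s^2e^{-CQ_{t,s}(\theta)}$ is a $P_\theta$-supermartingale. So $E_\theta[Z_T^21_F\mid X^t]\le e^{CR}$. Apply the Cauchy–Schwarz inequality to $P(F\mid X^t)=E_\theta[Z_T1_F\mid X^t]$. ∎

For positive definite matrices $W\le W'$, define the *gain*
$$g(W,W')=\max_{z\ne0}\frac{z^TW'z}{z^TWz}.$$
It is at most $\det W'/\det W$. In Case L put $V_t=I+\sum_{s<t}G(X_s,u_s)$. Taking $z=\theta-\theta_0$ gives
$$g(V_s,V_t)\ge\frac{cQ_{s,t}(\theta)}{1+Q_s(\theta)},\qquad\theta\in A. \tag{3.3}$$

LEMMA 3.3. *Let $I\le W_0\le\dots\le W_J$ be symmetric $m\times m$ matrices, with $J\ge m$ and $W_j-W_0\le M_jI$. Then*
$$\prod_{j=1}^Jg(W_{j-1},W_j)\le\prod_{r=0}^{m-1}(1+M_{J-r}).$$

Proof. Multiplying on both sides by $W_0^{-1/2}$ preserves the gains and the hypotheses, so assume $W_0=I$. Write $g_j$ for the $j$th gain. Let $f_j$ be a unit eigenvector of $W_{j-1}^{-1/2}(W_j-W_{j-1})W_{j-1}^{-1/2}$ for its largest eigenvalue, which is $g_j-1$. Then $v_j=(g_j-1)^{1/2}W_{j-1}^{1/2}f_j$ satisfies
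$$v_jv_j^T\le W_j-W_{j-1},\qquad v_j^TW_{j-1}^{-1}v_j=g_j-1.$$
Put $U_j=I+\sum_{i\le j}v_iv_i^T$. Then $U_j\le W_j$, so
$$\det U_j/\det U_{j-1}=1+v_j^TU_{j-1}^{-1}v_j\ge g_j .$$
Thus $\prod g_j\le\det U_J$. Since $U_J-U_{J-r}$ has rank at most $r$, the $(r+1)$th largest eigenvalue of $U_J$ is at most $\|U_{J-r}\|\le1+M_{J-r}$. Multiply these bounds. ∎

The direct bound $\det W_J/\det W_0\le(1+M_J)^m$ would lead only to the sufficient condition $\kappa>m/(m+1)$, which is not sharp for $m\ge2$.

**IV. Stability and optimality above the critical exponent.** Throughout this section, Case L or Case N holds, and $\xi$ is a stationary strategy for which $(\theta_0,\xi)$ is $\kappa$-stable. A statement about *late* updates, cycles or epochs holds for all those starting after some a.s. finite random time.

By Lemma 3.1, the pair $(\theta_0,\xi)$ is eligible at every late update. So the pair selected at a late time $t$ is $(\kappa,\lambda(t))$-stable and satisfies
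$$Q_t(\hat\theta)\le C\ell(t),\qquad\beta(\hat\theta,\hat\xi)\le\beta(\theta_0,\xi)+1/t. \tag{4.1}$$

A *trial* starts at each visit and each time-out, and lasts until the next such time. Its deadline $L$ is the least deadline of the epoch exceeding the initial age $y$. Thus $y\le L^{\kappa_m}$. The trial *fails* if it ends in a time-out.

Every time $t$ in a trial satisfies $t\le2\sigma+L$, where $\sigma$ is the start of the epoch. Also $\ell(\sigma)\le L^\eta$. Hence $L\to\infty$ as $t\to\infty$, uniformly over histories, and for large $t$,
$$\ell(t)\le2L^\eta,\qquad\lambda(t)\le\ln\ln L. \tag{4.2}$$

LEMMA 4.1. *If a late trial $[t,t']$ with deadline $L$ and estimate $\hat\theta$ fails, then*
$$Q_{t,t'}(\hat\theta)\ge cL^\kappa/\lambda(t).$$

Proof. Fix a large $t$. Condition on a history at which a trial starts and the pair in force is $(\kappa,\lambda)$-stable, where $\lambda=\lambda(t)$. By (2.1) and (4.2), the probability of failure under $P_{\hat\theta}$ is at most
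$$\exp\big(\lambda(1+y)-(L-y)^\kappa/\lambda\big)\le\exp\big(-L^\kappa/(2\lambda)\big).$$
Take $c$ small. By Lemma 3.2, the $P$-probability of failure with $Q_{t,t'}(\hat\theta)\le cL^\kappa/\lambda$ is at most $\exp(-L^\kappa/(8\lambda))$. This is below $t^{-2}$ by (4.2), so it happens only finitely often.

Finally, the pair in force at the start $t$ of a trial was selected no earlier than $t/2$. It is therefore $(\kappa,\lambda(t))$-stable for every late trial. ∎

LEMMA 4.2. *Almost surely every cycle is finite. The greatest length $\tau_T^*$ of a cycle starting by time $T$ is eventually at most $\ell(T)^C$ in Case L, and is $T^{o(1)}$ in Case N.*

Proof. Suppose that $J$ consecutive late trials of one cycle fail, the first of them starting at a time-out. Denote their endpoints by $t_0<\dots<t_J$, their estimates by $\theta_1,\dots,\theta_J$, and their deadlines by $M=M_1<\dots<M_J$. The recursion for the deadlines gives
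$$b^{j-1}\ln M\le\ln M_j\le b^{j-1}(\ln M+C). \tag{4.3}$$
Each $\theta_j$ is selected at time $t_{j-1}$. So (4.1) and Lemma 4.1 give
$$Q_{t_{j-1}}(\theta_j)\le C\ell(t_{j-1}),\qquad Q_{t_{j-1},t_j}(\theta_j)\ge cM_j^\kappa/\lambda(t_{j-1}). \tag{4.4}$$

*Case L.* Fix $J\ge m$ such that $(\kappa_m+\eta)(1-\kappa_m^J)>\kappa_m$. By (3.3), (4.2) and (4.4), for large $M$,
$$g(V_{t_{j-1}},V_{t_j})\ge M_j^{\kappa-2\eta}=M_j^{\kappa_m+\eta}.$$
Also $V_{t_j}-V_{t_0}\le M_jI$. Apply Lemma 3.3, take logarithms and divide by $b^{J-1}\ln M$. Using (4.3), we obtain
$$(\kappa_m+\eta)\sum_{r=0}^{J-1}\kappa_m^r\le\Big(1+\frac C{\ln M}\Big)\sum_{r=0}^{m-1}\kappa_m^r .$$
Since $1-\kappa_m^m=\kappa_m$, this says
$$(\kappa_m+\eta)(1-\kappa_m^J)\le(1+C/\ln M)\kappa_m ,$$
which is false for large $M$.

*Case N.* Take $J=\lceil(\ln\ln M)^m\rceil$, so that $b^J=M^{o(1)}$. By (4.2) and (4.3), $\ell(t_J)\le3M^\eta$ and $\lambda(t_J)\le\ln\ln M$ for large $M$. For $i<j$, (4.4) gives
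$$Q_{t_{i-1},t_i}(\theta_j)\le CM^\eta,\qquad Q_{t_{i-1},t_i}(\theta_i)\ge cM_i/\ln\ln M .$$
By (3.1), $|\theta_i-\theta_j|\ge c(\ln\ln M)^{-1/2}$. The bounded set $A$ contains at most $C(\ln\ln M)^{m/2}$ points so separated. This is again a contradiction for large $M$.

An infinite cycle would contain such runs of failures with $M$ arbitrarily large, so there is none. For a late cycle, apply the argument with $M=L_1\le\ell(\sigma)^C$. The cycle then has length at most $L_J$, and $\ln L_J\le Cb^J\ln\ell(\sigma)$. In Case L, $J$ is constant. In Case N, $b^J=\ell(\sigma)^{o(1)}$. ∎

LEMMA 4.3. *Almost surely, the number $N_T$ of epochs starting before $T$ is $O(\ell(T))$ in Case L and $O(T^{m/(m+2)}\ell(T))$ in Case N.*

Proof. Only $O(\ell(T))$ of these epochs $[\sigma,\sigma']$ have $\sigma'\ge2\sigma$. Call the others *short*. A late short epoch with initial estimate $\hat\theta$ satisfies
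$$Q_{\sigma,\sigma'}(\hat\theta)\ge c\ell(\sigma)^2. \tag{4.5}$$
If the epoch contains a time-out, this follows from Lemma 4.1 applied to its first failed trial. Otherwise $\alpha_{\sigma'}(\hat\theta)<\exp(-\ell(\sigma')^2)$, and it follows from Lemma 3.1 and (4.1).

In Case L, (3.3), (4.1) and (4.5) show that $\det V_t$ at least doubles in each late short epoch. Since $\det V_T\le(1+T)^m$, the claim follows.

In Case N, divide $A$ into $O(\varepsilon^{-m})$ cells of diameter at most $\varepsilon=T^{-1/(m+2)}$. Consider the late epochs starting before $T$ whose initial estimates lie in a given cell. Let $\theta^*$ be the initial estimate of the last of them. For each of the others, (3.1) gives
$$Q_{\sigma,\sigma'}(\hat\theta)\le2Q_{\sigma,\sigma'}(\theta^*)+C\varepsilon^2(\sigma'-\sigma).$$
By (4.1), the first terms on the right sum to at most $C\ell(T)$. Summing over cells and using (4.5), we find $O(\varepsilon^{-m}\ell(T)+\varepsilon^2T)$ short epochs. ∎

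LEMMA 4.4. *Let $\nu=3+4(q+1)/\kappa$. Suppose a late epoch starts at $\sigma$ with a pair of cost $\hat\beta$. Then at every visit $s$ in the epoch that does not end it,*
$$\sum_{t=\sigma}^{s-1}\big(k(X_t,u_t)-\hat\beta\big)\le(s-\sigma)^{1/2}\ell(\sigma)^\nu. \tag{4.6}$$

Proof. At such a visit we have $s<2\sigma$, and $\hat\xi$ has been in force since $\sigma$. Write $\ell=\ell(\sigma)$. Since $\alpha_s(\hat\theta)\ge\exp(-\ell(s)^2)$, Lemma 3.1 gives $Q_{\sigma,s}(\hat\theta)\le C_1\ell^2$.

Fix a large deterministic $\sigma$. Condition on a history at which an epoch starts with a $(\kappa,\lambda(\sigma))$-stable pair. Let $F$ be the event that (4.6) fails at a visit $s$ of this epoch that does not end it and has $Q_{\sigma,s}(\hat\theta)\le C_1\ell^2$.

Under $P_{\hat\theta}^{\hat\xi}$, the sums $Y_1,Y_2,\dots$ of $k-\hat\beta$ over successive cycles are i.i.d. with mean zero. Let $\tau_n$ be the cycle lengths. By (2.1), each fixed moment of $\tau_n$ is at most $C\lambda(\sigma)^C$. Thus, for large $\sigma$,
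$$\hat\beta\le\ell,\qquad|Y_n|\le C\ell\,\tau_n^{q+1},\qquad P_{\hat\theta}^{\hat\xi}(\tau_n>\ell^{4/\kappa})\le e^{-2\ell^3}.$$
The truncated variables $Y_n1\{\tau_n\le\ell^{4/\kappa}\}$ are bounded by $C\ell^{\nu-2}$. By Cauchy–Schwarz, their means are at most $1/\sigma$. Hoeffding's inequality and a union bound over the number $n\le s-\sigma\le\sigma$ of cycles give
$$P_{\hat\theta}(F\mid X^\sigma)\le\sigma e^{-2\ell^3}+\sigma e^{-c\ell^4}\le e^{-\ell^3}.$$
Apply Lemma 3.2 at the first offending visit, capped at $2\sigma$. This gives $P(F\mid X^\sigma)\le\exp(C\ell^2-\ell^3/2)$, which is summable in $\sigma$. ∎

THEOREM 4.1. *Assume Case L or Case N. Let $\theta_0\in A$, and let $\xi$ be any stationary strategy for which $(\theta_0,\xi)$ is $\kappa$-stable. Under the scheme of Section II, almost surely the chain visits $o$ infinitely often and, for all large $T$,*
$$\sum_{t<T}k(X_t,u_t)\le T\beta(\theta_0,\xi)+T^\gamma(\ln T)^C .$$
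*Here $\gamma=1/2$ in Case L and $\gamma=(m+1)/(m+2)$ in Case N. In particular, the scheme is a.s. optimal whenever the true system has a $\kappa$-stable optimal stationary strategy.*

Proof. Recurrence is Lemma 4.2. In each late epoch starting before $T$, apply Lemma 4.4 at the last visit $s\le T$ that does not end the epoch. By (4.1), replacing $\hat\beta$ by $\beta(\theta_0,\xi)$ adds at most $(s-\sigma)/\sigma\le1$. What remains of the epoch before $T$ lies in a single cycle and costs at most $K(\tau_T^*)^{q+1}$.

By Cauchy–Schwarz, the total excess cost is therefore at most
$$O(1)+\ell(T)^\nu(TN_T)^{1/2}+N_T\big(1+K(\tau_T^*)^{q+1}\big).$$
Lemmas 4.2 and 4.3 complete the proof. ∎

Remark 1. No stability is required of any model other than $\theta_0$. The controller needs to know $\kappa$, but neither $\xi$ nor its constant $\lambda$.

**V. Failure of all adaptive controls at the critical exponent.** Let $A=[1/4,3/4]^m$ and $D=\{0,1\}$. We regard the coordinates $\theta^1,\dots,\theta^m$ as the biases of $m$ coins. Fix $1/2\le\kappa<1$, a large constant $B$ and a large power of two $n_0$, and put
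$$\rho(n)=n^{(\kappa-1)/2}.$$
All sizes and levels below are powers of two. The chain produces one bit per step, in blocks of two kinds.

A *message of size $N$* takes $N$ steps. At each step the bit equals the action with probability $3/4$. Fix $N$ binary words of length $N$ at mutual Hamming distance $N/2$ (the rows of a Hadamard matrix), and label them $0,1/N,\dots,(N-1)/N$. The *value* of the message is the label of the word nearest to the bits produced, with a fixed rule for ties. If the controller spells out one of these words, the message is *garbled* when its value is a different label. By Hoeffding's inequality, this has probability at most $Ne^{-N/16}$.

A *ticket* consists of a coin $i$, a guess $a\in[0,1)$ and a level $n$. A *test of size $N\ge n$* tosses coin $i$, whatever the actions. Let $h_t$ be the number of heads in the first $t$ tosses of the test. The test stops and *fails* at the first $t\le N$ with
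$$|h_t-ta|\ge t\rho(n)+(tN^\kappa)^{1/2}. \tag{5.1}$$
If there is no such $t$, it is *passed*.

The blocks follow one another by these rules.

1. A ticket of level $n$ is issued by a message of size $n$, whose value is the guess. The first ticket has coin $1$ and level $n_0$.
2. The ticket undergoes tests of sizes $n,2n,4n,\dots$. A failed test of size $N$ is followed by a message of size $N$. If its value is $0$, the ticket is kept for the next test.
3. If the value is not $0$, a new ticket is issued for the next coin in cyclic order. Its level is the least power of two $n'$ with $(n')^\kappa\ge BN$.
4. A passed test ends the sequence.

The state is the word of all bits produced so far, and $o$ is the empty word. When the $s$th bit completes a passed test, the chain moves instead to an auxiliary state $-s$. From there it descends deterministically through $-s+1,\dots,-1$ to $o$.

Each transition probability is affine in $\theta$, and is either identically zero or at least $1/4$. For large $n_0$, every fresh test can be passed and can be failed. Hence the chain is irreducible under every stationary strategy. Each state has finitely many successors and finitely many predecessors.

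Within a cycle there is at most one test, and there are at most two messages, of each size. Say that the test of size $N$ has an *accident* if $|h_t-t\theta^i|\ge(tN^\kappa)^{1/2}$ at some toss. Under any strategy, this has probability at most $2N\exp(-2N^\kappa)$.

Write $\delta=|a-\theta^i|$. In the absence of an accident, (5.1) shows that:

(T1) if $\delta\le\rho(n)$, the test is passed;

(T2) if $\delta\ge3\rho(n)$, the test fails within $\lceil9N^\kappa/\delta^2\rceil\le N$ tosses.

LEMMA 5.1. *There is a $\lambda$ such that, for every $\theta\in A$, some pair $(\theta,\xi_\theta)$ is $(\kappa,\lambda)$-stable.*

Proof. Call a ticket *good* if $\delta\le\rho(n)$. When a ticket is issued, let $\xi_\theta$ send $\lfloor n\theta^i\rfloor/n$, which would make the ticket good. After a failed test, let it send $0$ if the ticket is good and $1/N$ otherwise. This strategy is stationary, since the state records the whole sequence.

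Suppose that a test of size $N>n_0$ takes place, and let $N'$ be the size of the preceding test. The rules give $N'\ge N^\kappa/(2B)$. There are three possibilities for the ticket of that preceding test.

- It was good and was kept. By (T1), the test of size $N'=N/2$ had an accident.
- It was good and was abandoned. Then a message of size $N'$ was garbled.
- It was not good. Then the message just before that test, of size $N'$ or $N'/2$, was garbled.

So a test of size $N$ takes place with probability at most $C\exp(-cN^\kappa)$, uniformly in $\theta$. If no test has size greater than $N$, then $\tau\le12N$. Thus $P_\theta^{\xi_\theta}(\tau>s)\le C\exp(-cs^\kappa)$, and Lemma 2.1 applies. ∎

LEMMA 5.2. *Let $\kappa=\kappa_m$, and let $B$ be a sufficiently large absolute constant. Then, as $n_0\to\infty$,*
$$\int_AP_\theta(\tau<\infty)\,d\theta\to0$$
*uniformly over all strategies.*

Proof. The construction makes sense for every $\theta\in(0,1)^m$. Draw $\theta$ uniformly from this larger cube, and let $\mathbb P$ be the joint law under a given strategy. We consider only the first cycle.

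For the $j$th ticket, let $n_j$ be its level, $\delta_j$ its error and $N_j$ the size of its last test. Let $v_j-1$ be the number of tosses of its coin before it is issued. Put
$$\rho_j=\rho(n_j),\qquad R_j=v_j\rho_j^2 .$$
For $j\le m$ we have $v_j=1$, so $R_j\le\rho(n_0)^2$.

Suppose that ticket $j+m$, the next one for the same coin, is issued. By rule 3, $n_{j+m}^{\kappa^m}\ge BN_j$. Since $\kappa=\kappa_m$, we have $\rho(n)^2=n^{-\kappa^m}$. Test sizes at least double, so $v_{j+m}\le2N_j$. Hence
$$R_{j+m}\le\frac{v_{j+m}}{BN_j}\le\frac2B\le1. \tag{5.2}$$
If ticket $j$ had no accident, then moreover
$$R_{j+m}\le B^{-1}\big(R_j+40\rho_j^2/\delta_j^2\big). \tag{5.3}$$
For $\delta_j<3\rho_j$ this follows from (5.2). For $\delta_j\ge3\rho_j$, summing (T2) over the tests of the ticket gives $v_{j+m}\le v_j+40N_j^\kappa/\delta_j^2$. Now use (5.2) and $N_j^{-1}\le N_j^{\kappa-1}\le\rho_j^2$.

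Let $E_j$ be the event that ticket $j$ is issued and that, at each of the first $j$ issues, the coin concerned either has not been tossed or has a frequency of heads in $[1/8,7/8]$. This event and $R_j$ are determined by the history $\mathcal H_j$ up to the issue of ticket $j$.

Given $\mathcal H_j$, with $h$ heads in $v_j-1$ tosses, the bias of the coin has density
$$v_j\binom{v_j-1}{h}x^h(1-x)^{v_j-1-h},$$
whatever the strategy. On $E_j$, Stirling's formula bounds this by $Cv_j^{1/2}$. Therefore, on $E_j$ and with absolute constants,
$$\mathbb P(\delta_j<3\rho_j\mid\mathcal H_j)\le CR_j^{1/2},\qquad \mathbb E\big[(\rho_j/\delta_j)^{1/2}\mid\mathcal H_j\big]\le CR_j^{1/4}. \tag{5.4}$$

Let $x_j=\mathbb E[R_j^{1/4};E_j]$, and let $\varepsilon_j$ be the probability of an accident during ticket $j$. Since $E_{j+m}\subset E_j$, (5.2)–(5.4) give
$$x_{j+m}\le CB^{-1/4}x_j+\varepsilon_j\le x_j/2+\varepsilon_j$$
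for large $B$. Summing over $j$, we obtain
$$\sum_jx_j\le2m\rho(n_0)^{1/2}+2\sum_j\varepsilon_j,\qquad \sum_j\varepsilon_j\le\sum_{N\ge n_0}2Ne^{-2N^\kappa}.$$
Both bounds tend to zero as $n_0\to\infty$.

By (T2), a return to $o$ requires an accident or a ticket with $\delta_j<3\rho_j$. By (5.4) and $R_j\le1$,
$$\mathbb P(\tau<\infty,\ \theta\in A)\le\sum_j\varepsilon_j+C\sum_jx_j+\mathbb P(E',\ \theta\in A),$$
where $E'$ is the event that some ticket $j$ is issued but $E_j$ fails.

A coin that has been tossed before an issue has taken part in a failed test. By (5.1), it has then been tossed at least $n_0^\kappa$ times. For $\theta\in A$, the event $E'$ forces its frequency to deviate from its bias by more than $1/8$. Hence
$$\mathbb P(E',\ \theta\in A)\le2m\sum_{t\ge n_0^\kappa}e^{-t/32}\to0.\qquad ∎$$

THEOREM 5.1. *Let $\varepsilon>0$. Suppose either* (a) *$m\ge1$ and $\kappa=\kappa_m$, or* (b) *$m=1$ and $0<\kappa<1$. There is a controlled chain with two actions and $A=[1/4,3/4]^m$ that has the following properties.*

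(i) *Each transition probability is identically zero or at least $1/4$. In case* (a) *it is affine in $\theta$. In case* (b) *it is $C^\infty$ in $\theta$, and the derivatives of each order are bounded uniformly over states and actions.*

(ii) *For a single $\lambda$, every $\theta\in A$ belongs to a $(\kappa,\lambda)$-stable pair.*

(iii) *Under every strategy, $P_\theta(\tau=\infty)>0$ for Lebesgue-almost every $\theta\in A$, and the average of this probability over $A$ is at least $1-\varepsilon$.*

Proof. In case (a), Lemmas 5.1 and 5.2 give everything except the almost-everywhere assertion.

In case (b), we may assume $\kappa\ge1/2$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. In the tests of a ticket with guess $a$ and level $n$, let the probability of heads be
$$\tfrac12+3\rho(n)\,\psi\big((\theta-a)(\ln n)^2\big).$$
Replace $ta$ by $t/2$ in (5.1), and define accidents relative to this probability of heads. For large $n_0$, property (i) holds because $\rho(n)$ decays as a power of $n$. A good ticket now has a fair coin, so (T1) and Lemma 5.1 remain valid.

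Compare this chain with the one in which $\psi$ is replaced by $1$. The law of the latter does not depend on $\theta$. By the computation giving (T2), it returns to $o$ only after an accident. The two chains can be coupled to agree until a ticket with $|\theta-a|<2(\ln n)^{-2}$ is issued. Each level occurs at most once, so
$$\int_AP_\theta(\tau<\infty)\,d\theta\le\sum_{n}\Big(\frac4{(\ln n)^2}+2ne^{-2n^\kappa}\Big),$$
where $n$ runs over the powers of two from $n_0$ onwards. This tends to zero as $n_0\to\infty$.

For the remaining assertion, in either case, fix a strategy and let $Z=\{\theta\in A:P_\theta(\tau<\infty)=1\}$. Choose a word $w$ after which a ticket of a large level $n$ is about to be issued. This word is reached in the first cycle with positive probability under every $\theta$.

Given $w$, the conditional law of the controller's past choices does not depend on $\theta$, because the probabilities of the tosses do not depend on the actions. The continuation is therefore a strategy for the same construction, with $n_0$ replaced by $n$ and the coins relabelled. For $\theta\in Z$ it passes a test almost surely. Letting $n\to\infty$ in the bounds already proved shows that $Z$ has measure zero. ∎

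We close this section with two consequences for the time-averaged cost.

Remark 2. Let $k=1$ on the words and $k=0$ on the descending states. Every finite cycle costs half its length, and the running average is never below $1/2$. So the $\kappa$-stable strategy $\xi_\theta$ is optimal for $\theta$, with cost $1/2$. An escaping path has average cost $1$. Thus the optimality assertion of Theorem 4.1, like its recurrence assertion, fails for every adaptive control once $\kappa\le\kappa_m$ in the linear case, or $\kappa<1$ in general.

Remark 3. Instead, let $k=0$ at $o$ and $k=1$ elsewhere. By Lemma 5.1, the optimal costs are bounded away from $1$, so this cost is near-monotone in the sense of [6]. The irreducibility, likelihood and finite-neighbour conditions of [6] also hold. Nevertheless, every adaptive control fails to be a.s. optimal for almost every parameter.

**VI. Extension to controlled diffusions.** Let $D$ be a compact metric space. Consider in $\mathbb R^d$ the equation
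$$dX_t=\big(f(X_t,u_t)+F(X_t,u_t)\theta\big)\,dt+\Sigma(X_t)\,dW_t,\qquad|X_0|\le1 .$$
Assume that $f$, $F$ and $k\ge0$ are bounded and Borel, that $\Sigma$ is a bounded Lipschitz $d\times d$ matrix function with $\Sigma\Sigma^T\ge cI$, and that the prior satisfies A1(iii). Stationary strategies are now Borel maps $\xi:\mathbb R^d\to D$. Under each of them the equation has a unique strong solution [18].

Put $\tau=\inf\{t\ge1:|X_t|\le1\}$. The visits are $0$ and the successive iterates of $\tau$. Define stability by (2.1), with the Euclidean norm of the initial point, and let $\beta$ be the ergodic cost. The likelihood ratio $\Lambda_t$ is given by Girsanov's formula.

The scheme is that of Section II. To make it measurable, fix a countable list of pairs with the following property. For each integer $\lambda$, the points $(\theta,\beta(\theta,\xi))$ of the listed $(\kappa,\lambda)$-stable pairs are dense among those of all such pairs. Since $\alpha_t$ is continuous, restricting an update to this list does not alter the infimum. We select the first suitable pair on the list.

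We use one analytic fact, a consequence of Aronson's Gaussian lower bound [3]. Under the above assumptions, the time-one transition density between points of the unit ball is bounded below by a positive constant, uniformly in $\theta$ and $\xi$.

THEOREM 6.1. *Under these assumptions, let $\kappa_m<\kappa\le1$ and let $(\theta_0,\xi)$ be $\kappa$-stable. Almost surely every cycle is finite and, for all large $T$,*
$$\int_0^Tk(X_t,u_t)\,dt\le T\beta(\theta_0,\xi)+T^{1/2}(\ln T)^C .$$

Proof. Put $H(x,u,\theta,\theta')=|\Sigma(x)^{-1}F(x,u)(\theta-\theta')|^2$, and replace sums over time by integrals. Then A2 holds. The proof of Theorem 4.1 in Case L needs four changes.

*Lemma 3.1.* With $z=\theta-\theta_0$, we have $\ln\Lambda_t(\theta)=z^T\mathcal M_t-Q_t(\theta)/2$. Here $\mathcal M$ is a continuous martingale with $z^T\langle\mathcal M\rangle_tz=Q_t(\theta)$. Let $U_t=I+\langle\mathcal M\rangle_t$. Integrating $\Lambda_t$ over $z\in\mathbb R^m$ against the standard Gaussian law gives the positive martingale
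$$(\det U_t)^{-1/2}\exp\big(\mathcal M_t^TU_t^{-1}\mathcal M_t/2\big),$$
which is a.s. bounded. Hence eventually $\mathcal M_t^TU_t^{-1}\mathcal M_t\le C\ell(t)$, and so
$$|z^T\mathcal M_t|\le Q_t(\theta)/4+C\ell(t),\qquad\theta\in A .$$
The bounds on $\Gamma_t$, and then the lemma, follow as before.

*Lemma 3.2.* The process $Z_s^2e^{-Q_{t,s}(\theta)}$ is an exponential martingale under $P_\theta$. The proof applies conditionally at any finite stopping time $t$, with $\theta$ determined by the past.

*Lemma 4.1.* Almost surely, the oscillation of $X$ on $[n,n+1]$ is at most $\ell(n)$ for all large $n$. Thus $|X_t|\le C(1+y)\ell(t)$ at the start of every late trial, and we include this in the conditioning. By (4.2), this bound is $O(L^{\kappa_m+\eta})$, which is $o(L^\kappa/\lambda^2)$. The estimate of the failure probability is therefore unchanged. The Borel–Cantelli lemma is applied to the sequence of trials, of which the $n$th starts no earlier than time $n/2-1$.

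*Lemma 4.4.* Under a stable pair, the positions at successive visits form a Markov chain on the unit ball. By Aronson's bound, its kernel $\Pi$ satisfies Doeblin's condition with a uniform constant. The function
$$r(x)=E_x\int_0^\tau(k-\hat\beta)\,dt$$
has mean zero under the invariant law of $\Pi$. Hence $\varphi=\sum_{n\ge0}\Pi^nr$ satisfies $\varphi-\Pi\varphi=r$ and $\|\varphi\|_\infty\le C\|r\|_\infty\le C\ell$.

Add to each $Y_n$ the increment of $\varphi(X)$ over the $n$th cycle. The resulting variables are martingale differences obeying the same bounds as before, and the added terms telescope to $O(\ell)$. Azuma's inequality then replaces Hoeffding's. Each cycle lasts at least one time unit, so the union bound over cycles and the Borel–Cantelli argument over epochs still apply.

Lemmas 3.3, 4.2 and 4.3 and the final summation are pathwise arguments, and need no change. ∎

## References

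[1] Y. Abbasi-Yadkori, D. Pál and Cs. Szepesvári, *Improved algorithms for linear stochastic bandits*, Adv. Neural Inform. Process. Systems 24 (2011).

[2] S. Adler and V. Subramanian, *Bayesian learning of optimal policies in Markov decision processes with countably infinite state space*, arXiv:2306.02574.

[3] D. G. Aronson, *Non-negative solutions of linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa 22 (1968), 607–694.

[4] V. S. Borkar, *The Kumar–Becker–Lin scheme revisited*, J. Optim. Theory Appl. 66 (1990), 289–309.

[5] —, *Self-tuning control of diffusions without the identifiability condition*, ibid. 68 (1991), 117–137.

[6] V. S. Borkar and S. M. Mundra, *Bayesian parameter estimation and adaptive control of Markov processes with time-averaged cost*, Appl. Math. (Warsaw) 25 (1999), 339–358.

[7] A. Gopalan and S. Mannor, *Thompson sampling for learning parameterized Markov decision processes*, Proc. Mach. Learn. Res. 40 (2015), 861–898.

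[8] L. Guo, *On critical stability of discrete-time adaptive nonlinear control*, IEEE Trans. Automatic Control 42 (1997), 1488–1499.

[9] B. Hajek, *Hitting-time and occupation-time bounds implied by drift analysis with applications*, Adv. Appl. Probab. 14 (1982), 502–525.

[10] I. Karafyllis and M. Krstic, *Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Part I: Design*, arXiv:1609.03016.

[11] P. R. Kumar and A. Becker, *A new family of optimal adaptive controllers for Markov chains*, IEEE Trans. Automatic Control 27 (1982).

[12] C. Li and J. Lam, *Stabilization of discrete-time nonlinear uncertain systems by feedback based on LS algorithm*, SIAM J. Control Optim. 51 (2013), 1128–1151.

[13] B. Liu, Q. Xie and E. Modiano, *RL-QN: A reinforcement learning framework for optimal control of queueing systems*, ACM Trans. Model. Perform. Eval. Comput. Syst. 7 (2022).

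[14] Z. Liu, *A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain*, arXiv:2610.26665.

[15] P. Mandl, *Estimation and control in Markov chains*, Adv. Appl. Probab. 6 (1974), 40–60.

[16] D. Russo and B. Van Roy, *Eluder dimension and the sample complexity of optimistic exploration*, Adv. Neural Inform. Process. Systems 26 (2013).

[17] D. Shah, Q. Xie and Z. Xu, *Stable reinforcement learning with unbounded state space*, arXiv:2006.04353.

[18] A. Yu. Veretennikov, *On strong solutions and explicit formulas for solutions of stochastic integral equations*, Math. USSR-Sb. 39 (1981), 387–403.

[19] L.-L. Xie and L. Guo, *Fundamental limitations of discrete-time adaptive nonlinear control*, IEEE Trans. Automatic Control 44 (1999), 1777–1782.
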